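# Model-Independent Conjugate Losses on $N$ States Have Worst-Case Sample Complexity $N/\log^5 N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Log-ratio matching (LRM) yields Gaussian generalized posteriors for discrete exponential families without evaluating normalization constants, but it relies on an estimate of the data's mass function. We determine how far this approach can be improved. Call a loss *conjugate* if it sees the model only through the candidate mass function and turns Gaussian priors into Gaussian posteriors in every exponential family. This covers LRM with any matching set, weights, and probability or ratio estimator computed from the data. Consider well-specified one-parameter families on $N$ states, with bounded statistic, bounded parameter, and Fisher information bounded below. We prove that conjugate losses can be uniformly consistent over these families if and only if the sample size satisfies $n\log^5N/N\to\infty$. The likelihood needs only $n\to\infty$. The lower bound uses families with no Markov structure. The upper bound is attained by a weighted LRM loss built from a rational approximation of the logarithm, and it extends to multiparameter families under a leverage condition.

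## 1 Introduction

A generalized posterior is *conjugate* when it stays in the family of the prior, so that updating reduces to linear algebra. For continuous data, the kernel Stein discrepancy and score matching give such posteriors in exponential families, even when the normalization constant is unknown (Matsubara et al., 2022; Altamirano et al., 2023). For discrete data, the discrete Fisher divergence removes the constant but loses conjugacy (Matsubara et al., 2024).

Laplante et al. (2025) restored conjugacy with *log-ratio matching*, and proved consistency and a Bernstein–von Mises theorem for a fixed data-generating distribution. Their loss contains an estimate $\hat q$ of the probability mass function (PMF). This is a concern because intractable models have very large domains. They suggest other PMF estimators, weights, optimized matching sets, and direct estimation of local ratios, the last especially for large or sparse supports.

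This paper finds the worst-case limit of all these modifications at once. On a domain of size $N$, the limit is governed by
$$N_*:=N/(\log N)^5 .$$
With $O(N_*)$ observations, every model-independent conjugate loss makes an error of constant size, with constant probability, in some well-specified one-parameter family. That family has a bounded statistic and Fisher information of order one. Conversely, one explicit reweighting of LRM has squared error $O_P(N_*/n)$ in the Fisher metric. This holds uniformly over well-specified families with at most $N^{1/4}$ parameters that satisfy a leverage condition.

For $D$ binary variables, the worst-case sample size is therefore of order $2^D/D^5$. It is exponential in $D$, yet smaller than the $N$ observations needed to learn a PMF and the $N/\log N$ needed to estimate its entropy.

## 2 Background

We first recall the LRM posterior and then review the closest results.

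### 2.1 Generalized Bayes and Log-Ratio Matching

Let $\mathcal X$ have $N$ elements, and consider an exponential family
$$p_\theta(x)\propto\exp\{\theta^\top T(x)+B(x)\},\qquad\theta\in\mathbb R^d .$$
Throughout, the observations $x_1,\dots,x_n$ are i.i.d. from $q=p_{\theta_0}$. Given a loss $\hat{\mathcal L}_n$, a prior $\pi$ and a learning rate $\beta>0$, the generalized posterior (Bissiri et al., 2016) is
$$\pi_n(\theta)\propto\exp\{-\beta n\hat{\mathcal L}_n(p_\theta)\}\,\pi(\theta).\tag{1}$$
For matching sets $M(x)\subseteq\mathcal X$, the LRM loss is, up to a constant,
$$\hat{\mathcal L}^{\rm LRM}_n(p)=\frac1n\sum_{i=1}^n\frac1{|M(x_i)|}\sum_{x'\in M(x_i)}\Big(\log\frac{p(x')}{p(x_i)}-\log\frac{\hat q(x')}{\hat q(x_i)}\Big)^2 .\tag{2}$$
It is quadratic in $\log p$, and hence in $\theta$.

### 2.2 Related Losses and Bounds

Least squares on log counts goes back to Berkson (1944) and Grizzle et al. (1969). Gart et al. (1985) studied its small-count bias and found that the usual corrections do not reliably reduce it. Takenouchi and Kanamori (2017) fit unnormalized models using only the observed states. Koehler et al. (2023) bound the efficiency of score matching and its discrete relatives through functional inequalities.

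Recent alternatives include noise-contrastive posteriors (Sonobe et al., 2026), empirical-likelihood posteriors (Wang et al., 2026), and spectral closed-form estimators (Bach, 2026). These works analyze particular procedures. We know of no earlier minimax bound for the class of conjugate losses.

The closest statistical theory concerns entropy estimation, where the threshold is $N/\log N$ (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016). From the last two papers we borrow Poisson sample splitting, unbiased estimation of polynomials, and moment-matching priors. Their rates come from polynomial approximation. A loss may also choose its weights, which leads to a *rational* approximation problem and a different rate.

## 3 Methodology

This section characterizes conjugate losses and constructs the one that attains the optimal rate.

We write $I=\operatorname{Cov}_q(T)$ for the Fisher information and $\|v\|_S^2=v^\top Sv$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

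### 3.1 Conjugate Losses

**Definition 3.1 (Conjugate Loss).** A *loss* is a measurable, possibly randomized, rule that maps the sample to a real function $\hat{\mathcal L}_n$ on the strictly positive PMFs on $\mathcal X$. It is *conjugate* if (1) is a Gaussian density for every exponential family and every nondegenerate Gaussian prior.

The rule may depend on $n$ and on any structure of $\mathcal X$. It is model-independent in that it receives $T$ and $B$ only through $p_\theta$. The same is true of the likelihood and of (2).

**Proposition 3.2 (Conjugate Losses Are Quadratic).** *A loss is conjugate if and only if*
$$\hat{\mathcal L}_n(p)=f^\top Af-2b^\top f+\text{const},\qquad f=(\log p(x))_{x\in\mathcal X},\tag{3}$$
*where $A$ and $b$ depend only on the sample and the randomization, $A$ is positive semidefinite, $A\mathbf 1=0$, and $b^\top\mathbf 1=0$.*

The proof is in Appendix A.1. The form (3) allows matching sets of any size, data-dependent weights, and ratio estimates that come from no PMF.

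With a fixed matching set, (2) has unbounded worst-case error at every $n$, whatever $\hat q$ is. To see this, take distinct states $z_0,z_1,z_2$ with $z_1\in M(z_0)$. Let $T$ be the indicator of $z_0$ and let $\theta_0=0$. Set $B=0$ on $\{z_0,z_2\}$ and $B=-h$ elsewhere. As $h\to\infty$, $q$ tends to the uniform law on $\{z_0,z_2\}$. For each sample from these two states that contains $z_0$, the minimizer of (2) diverges linearly in $h$. An optimal loss must therefore change the weights or the matching set.

### 3.2 A Weighted Rational Approximation

Consider a least-squares fit in which each state has a weight and an estimated log-probability. A state contributes its weight times its squared bias to the error. The next lemma makes this product small for rarely observed states.

**Lemma 3.3 (Approximating the Logarithm).** *For each integer $m\ge5$ there are polynomials $P(u)=\sum_iP_iu^i$ and $U(u)=\sum_iU_iu^i$ of degree less than $4m$ such that $P_0=1$, $0\le P_i\le e^{Cm}$, $|U_i|\le e^{Cm}$, and*
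$$uP(u)\Big(\log u-\frac{U(u)}{P(u)}\Big)^2\le\frac C{m^6},\qquad0<u\le1 .$$

The proof is in Appendix A.2. The approximant interpolates the logarithm at points of the form $(j/m)^6$. Its weight $uP(u)$ may be exponentially large, and the squared error decays fast enough to compensate.

### 3.3 Rationally Weighted Log-Ratio Matching

Put $L=\log N$ and $m=\lfloor\kappa L\rfloor$, where $\kappa$ is a small absolute constant and $N$ is large. Draw independent $n_1,n_2\sim\operatorname{Poisson}(n/3)$. Let $k_x$ count the occurrences of $x$ among the first $n_1$ observations, and let $k_x'$ count them among the next $n_2$. Define
$$(w_x,v_x)=\begin{cases}\displaystyle\sum_i\frac{(k_x)_{i+1}}{L^i}\,\big(P_i,\;U_i+P_i\log L\big),&k_x'\le L/2,\\[2mm]\big(k_x,\;k_x\psi(k_x)\big),&k_x'>L/2.\end{cases}\tag{4}$$
Here $(k)_j$ is the falling factorial, $\psi$ is the digamma function, and $0\cdot\psi(0):=0$. The digamma correction follows Grassberger (2003). We have $w_x\ge k_x$, and $w_x=v_x=0$ when $k_x=0$.

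**Definition 3.4 (The Rationally Weighted LRM Loss).** Put $\hat q(x)\propto\exp(v_x/w_x)$ on the states with $k_x>0$. Summing over these states, define
$$\hat{\mathcal L}^{\rm RW}_n(p)=\frac1{2n\sum_xw_x}\sum_{x,x'}w_xw_{x'}\Big(\log\frac{p(x')}{p(x)}-\log\frac{\hat q(x')}{\hat q(x)}\Big)^2 .$$
If $n_1=0$ or $n_1+n_2>n$, set the loss to zero.

This loss has the form (3). It can also be written as
$$n\hat{\mathcal L}^{\rm RW}_n(p)=\min_{a\in\mathbb R}\sum_{x:\,k_x>0}w_x\big(\log p(x)+a-v_x/w_x\big)^2.\tag{5}$$
Given (4), its posterior therefore costs $O(nd^2+d^3)$ operations and evaluates the model only at observed states.

## 4 Theoretical Assessment

We begin with the lower bound, which is proved in Appendix A.4.

**Theorem 4.1 (Lower Bound for Every Conjugate Loss).** *There are absolute constants $c,\delta\in(0,1)$ and $C$ with the following property. Let $N\ge C$, $n\ge1$ and $\theta_0\in\mathbb R$. For every conjugate loss there is a one-parameter exponential family with*
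$$|T|\le1,\qquad I\ge c\min\{1,N_*/n\},$$
*such that, with probability at least $c$ under $q=p_{\theta_0}$,*
$$\theta\mapsto\hat{\mathcal L}_n(p_\theta)\ \text{ is nondecreasing on }[\theta_0-\delta,\infty).\tag{6}$$
*If $n\le cN_*$, the family also satisfies $N\sum_xq(x)^2\le C$.*

On the event (6), a Gaussian prior with mean at most $\theta_0-\delta$ gives a posterior with mean at most $\theta_0-\delta$. This holds for all $\beta$ simultaneously. Calibrating the learning rate cannot remove the error, even if the calibration uses the model.

The obstruction comes from conjugacy and not from the unknown normalization constant. For $n\le cN_*$, draw uniform states $y_1,\dots,y_n$ and use the Monte Carlo likelihood of Geyer and Thompson (1992),
$$-\frac1n\sum_i\log p(x_i)+\log\sum_ip(y_i).$$
This loss is normalization-free and convex in $\theta$. By the bound on $\sum_xq(x)^2$, its derivative at any $\theta$ within distance one of $\theta_0$ is $\mathbb E_\theta T-\mathbb E_{\theta_0}T+O_P(n^{-1/2})$. On the family of Theorem 4.1, its minimizer thus has error $O_P(n^{-1/2})$, uniformly in $N$.

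For the upper bound, we exclude states of extreme leverage.

**Assumption 4.2 (Leverage).** $I$ is invertible and $\max_x\|T(x)-\mathbb E_qT\|^2_{I^{-1}}\le n/\sqrt N$.

No lower bound on $q(x)$ is required.

**Theorem 4.3 (Upper Bound for Rationally Weighted LRM).** *Let $N\ge C$, $d\le N^{1/4}$ and $\gamma\in(0,1)$. Suppose that the family is well specified and satisfies Assumption 4.2. With probability at least $1-\gamma-CN^{-1/8}$, the loss $\hat{\mathcal L}_n^{\rm RW}(p_\theta)$ has a unique minimizer $\hat\theta$, and*
$$n\|\hat\theta-\theta_0\|_I^2\le CN_*/\gamma .$$
*On the same event, for every prior $\mathcal N(\mu,\Sigma)$ and every $\beta>0$,*
$$n\int\|\theta-\theta_0\|_I^2\,\pi_n(\theta)\,d\theta\le C\Big(\frac{N_*}\gamma+\frac{d+\|\theta_0-\mu\|^2_{\Sigma^{-1}}}\beta\Big).$$

The proof is in Appendix A.3. The two bounds match, as the next corollary records (see Appendix A.5).

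**Corollary 4.4 (Sharp Threshold and Efficiency).** *Use the prior $\mathcal N(0,1)$ and $\beta=1$. Consider well-specified one-parameter families with $|\theta_0|\le1$.*

*(i) Let $n=n(N)$ and $N\to\infty$. There are conjugate losses satisfying*
$$\sup_{|T|\le1,\ I\ge v}\mathbb E\,\pi_n(|\theta-\theta_0|>\varepsilon)\to0\qquad\text{for all }v,\varepsilon\in(0,1)$$
*if and only if $n/N_*\to\infty$.*

*(ii) Fix $0<\gamma<c$. Let $N$ be sufficiently large and $n\ge N_*$, and write $\mu_n$ for the posterior mean. Take the $(1-\gamma)$-quantile of $nI(\mu_n-\theta_0)^2$, its supremum over families satisfying Assumption 4.2, and then the infimum over conjugate losses. The result lies between $cN_*$ and $CN_*/\gamma$.*

For maximum likelihood, the quantile in (ii) stays bounded. Indeed, when $nI(\theta-\theta_0)^2\le\sqrt N/16$, Assumption 4.2 gives $p_\theta\ge q/2$. The negative log-likelihood therefore has curvature at least $nI/2$ there, while its derivative at $\theta_0$ has mean zero and variance $nI$. In the worst case, conjugacy inflates the squared error by a factor of order $N_*$.

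The least favorable family depends on $n$. When $n$ is much larger than $N_*$, it puts most of its mass on one state where $T=0$. There is thus no conflict with the fixed-model asymptotics of Laplante et al. (2025).

## 5 Conclusion

For well-specified families on a finite domain, reweighting makes LRM optimal in worst-case rate among model-independent conjugate losses. No choice of PMF estimator, ratio estimator or matching set lowers the sample size below order $N/\log^5N$.

The lower bound uses families in which $T$ and $B$ are unstructured tables. It leaves room for methods that assume a Markov property, as Laplante et al. (2025) do on lattices. It also leaves room for losses that depend on the model, such as a quadratic expansion around a pilot estimate. Theorem 4.1 shows that a conjugate method must restrict the families or use the model in order to go below $N_*$.

Our constants are not optimized, and we make no claim about the practical performance of (4).

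# Supplementary Material

## A Proofs of Theoretical Results

Auxiliary notation is local to each subsection.

### A.1 Proposition 3.2

Take the family whose statistic $T(x)\in\mathbb R^{\mathcal X}$ is the indicator vector of $x$, with $B=0$. Conjugacy forces $\hat{\mathcal L}_n(p_\theta)=\theta^\top A\theta-2b^\top\theta+\text{const}$ with $A$ symmetric. Invariance under $\theta\mapsto\theta+a\mathbf 1$ gives $A\mathbf 1=0$ and $b^\top\mathbf 1=0$. A negative eigenvalue of $A$ would make the posterior improper for a wide prior. Setting $\theta=f$ gives (3).

Conversely, (3) is unchanged when a constant is added to $f$. It is therefore a convex quadratic in the natural parameter of any exponential family. ∎

### A.2 Lemma 3.3

Products of the kind below originate with Newman (1964). The error formula and extremal bound in Step 3 are classical (Gonchar, 1978; Beckermann et al., 2021, eqs. (2.3)–(2.4)), and we rederive the version we need. The nodes are chosen to balance the error against the size of the denominator.

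**1. The nodes.** Let
$$H(\zeta)=(1+\zeta/m^3)^{2m}\prod_{j=4}^{2m}(1+\zeta/j^3).$$
Its degree is $2K+1$, where $K=2m-2$. We claim that
$$H(\zeta)\le e^{Cm},\qquad\frac{H(-\zeta)^2}{H(\zeta)}\le\frac C{(1+\zeta)^3}\qquad(0\le\zeta\le m^3).\tag{7}$$

For $s\ge1$ and $|\vartheta|\le2\pi/3$, Stirling's formula gives
$$|\Gamma(1+se^{i\vartheta})|\asymp s^{1/2}\exp\{s\cos\vartheta\,(\log s-1)-s\vartheta\sin\vartheta\}.$$
Combining this with the Weierstrass product and $1/|\Gamma(1-s)|\le\Gamma(s)/\pi$, we get
$$\prod_{j\ge1}\Big(1+\frac{s^3}{j^3}\Big)=\frac1{\Gamma(1+s)\,|\Gamma(1+se^{2\pi i/3})|^2}\asymp s^{-3/2}e^{2\pi s/\sqrt3},$$
$$\prod_{j\ge1}\Big|1-\frac{s^3}{j^3}\Big|=\frac1{|\Gamma(1-s)|\,|\Gamma(1+se^{\pi i/3})|^2}\le Cs^{-3/2}e^{\pi s/\sqrt3}.$$
The first display gives the first claim in (7).

Put $\chi(r)=(1-r)^2/(1+r)$. The two displays give $\prod_{j\ge1}\chi(\zeta/j^3)\le C$ for $\zeta\ge1$. For $\zeta\ge64$, each of the first three factors is at least $c\zeta$. For $\zeta\le64$, each later factor is at most one. Hence
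$$\prod_{j\ge4}\chi(\zeta/j^3)\le C(1+\zeta)^{-3}.$$
Finally, $\chi(r)\le e^{-2r}$ on $[0,1]$ and $\chi(r)\ge e^{-4r}$ on $[0,1/8]$. For $\zeta\le m^3$, it follows that
$$\chi(\zeta/m^3)^{2m}\le e^{-4\zeta/m^2}\le e^{-\zeta/(2m^2)}\le\prod_{j>2m}\chi(\zeta/j^3).$$
This proves (7).

**2. The denominator.** Define polynomials $\omega$ and $Q$ by
$$\omega(\zeta^2)=H(\zeta)H(-\zeta),\qquad Q(\zeta^2)=\tfrac12\{H(\zeta)+H(-\zeta)\}.$$
Then $\omega(-t)=|H(i\sqrt t)|^2>0$ for $t\ge0$. Let $\bar P(-t)$ be the orthogonal polynomial of degree $K$ for the weight $1/\omega(-t)$ on $(0,\infty)$, normalized by $\bar P(0)=1$. The moments that define it are finite. Its zeros $t_j$ are positive, so $\bar P(z)=\prod_j(1+z/t_j)$ has nonnegative coefficients.

The polynomial $Q(-t)$ has degree $K$ and is orthogonal for the weight $t^{-1/2}/\omega(-t)$. Indeed, for $0\le l<K$,
$$\int_0^\infty\frac{Q(-t)\,t^{l-1/2}}{\omega(-t)}\,dt=\int_{\mathbb R}\frac{\tau^{2l}}{H(i\tau)}\,d\tau=0,$$
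by closing the contour in the lower half-plane.

We now use Markov's theorem (Szegő, 1975, Theorem 6.12.2). It says that if two weights $W_1,W_2$ are positive and continuous inside an interval and $W_2/W_1$ is increasing, then each ordered zero of the orthogonal polynomial for $W_2$ exceeds the corresponding zero for $W_1$. Apply it on $[0,b]$ and let $b\to\infty$. The zeros $t_j$ dominate those of $Q(-t)$. Since $Q(0)=1$,
$$\bar P(z)\le Q(z)\le H(\sqrt z),\qquad z\ge0.\tag{8}$$

**3. The error.** For $z>0$, put
$$d\mu_z(t)=\frac{dt}{\omega(-t)(z+t)},\qquad J(z)=\int_0^\infty\bar P(-t)\,d\mu_z(t).$$
Since $\log z=\int_0^\infty\{(1+t)^{-1}-(z+t)^{-1}\}\,dt$,
$$\bar U(z):=\bar P(z)\log z+\omega(z)J(z)=\int_0^\infty\Big[\frac{\bar P(z)}{1+t}+\frac{\omega(z)\bar P(-t)/\omega(-t)-\bar P(z)}{z+t}\Big]dt .$$
The integrand is a polynomial in $z$ of degree at most $2K$, and the integral converges for all $z>0$. Thus $\bar U$ is also a polynomial of degree at most $2K$.

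For any polynomial $S$ of degree at most $K$, orthogonality to $\{S(-t)-S(z)\}/(z+t)$ gives
$$\int\bar P(-t)S(-t)\,d\mu_z=S(z)J(z).$$
In particular, $\int\bar P(-t)^2d\mu_z=\bar P(z)J(z)$, so $J>0$. Cauchy–Schwarz then yields
$$\Big|\log z-\frac{\bar U(z)}{\bar P(z)}\Big|=\frac{|\omega(z)|J(z)}{\bar P(z)}\le\frac{|\omega(z)|}{S(z)^2}\int S(-t)^2\,d\mu_z .\tag{9}$$

Let $H_0(\zeta)=H(\zeta)/(1+\zeta/64)$ and choose $S(\zeta^2)=\frac12\{H_0(\zeta)+H_0(-\zeta)\}$. Then $S(-t)^2\le\omega(-t)/(1+t/64^2)$. The integral in (9) is therefore at most $C(1+|\log z|)/(1+z)$.

Write $\zeta=\sqrt z$ and suppose $\zeta\le m^3$. If $\zeta\le125$, then $H_0(-\zeta)\ge0$. Otherwise some integer $j\in[5,m]$ has $1\le\zeta/j^3\le2$, which gives $|H_0(-\zeta)|\le H_0(\zeta)/3$. In both cases $S(z)\ge H_0(\zeta)/3$. The right side of (9) is thus at most $C(1+|\log z|)\,|H(-\zeta)|/H(\zeta)$. By (7) and (8),
$$z\bar P(z)\Big(\log z-\frac{\bar U(z)}{\bar P(z)}\Big)^2\le\frac{Cz(1+|\log z|)^2}{(1+\sqrt z)^3}\le C,\qquad0<z\le m^6 .$$

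**4. Rescaling.** Set $P(u)=\bar P(m^6u)$ and $U(u)=\bar U(m^6u)-P(u)\log m^6$. The last display is the required inequality. Together with (7) and (8), it bounds $P$ and $|U|$ by $e^{Cm}$ on $[1/2,1]$. Lagrange interpolation at $4m$ equally spaced points of that interval bounds their coefficients by $e^{Cm}$. ∎

### A.3 Theorem 4.3

Extend the sample to an infinite i.i.d. sequence. This changes the construction only when $n_1+n_2>n$, an event of probability at most $6/n$. Assumption 4.2 implies $n\ge\sqrt N$, so this probability is at most $6N^{-1/2}$. All the counts $k_x,k'_x$ are now independent Poisson variables with means $t_x=nq(x)/3$.

**Lemma A.1.** *Let $(w,v)$ be given by (4) with independent $k,k'\sim\operatorname{Poisson}(t)$, and put $\rho=v-w\log t$. If $\kappa$ is small enough and $N\ge C$, then for all $t>0$,*
$$\mathbb Ew\ge t,\qquad\frac{(\mathbb E\rho)^2}{\mathbb Ew}\le\frac C{L^5},\qquad\operatorname{Var}w\le CN^{1/8}t,\qquad\mathbb E\rho^2\le CN^{1/4}(t+N^{-2}).$$

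*Proof.* The first claim follows from $w\ge k$. Use subscripts $1$ and $2$ for the two branches of (4). They are selected independently of $k$, with probabilities $\lambda_1$ and $\lambda_2$. By Cauchy–Schwarz,
$$\frac{(\mathbb E\rho)^2}{\mathbb Ew}\le\sum_{l=1}^2\lambda_l\frac{(\mathbb E\rho_l)^2}{\mathbb Ew_l}.\tag{10}$$

*First branch.* Put $u=t/L$. Since $\mathbb E(k)_j=t^j$, we have $\mathbb Ew_1=tP(u)$ and $\mathbb E\rho_1=t\{U(u)-P(u)\log u\}$. For $t\le L$, Lemma 3.3 bounds the first term of (10) by $CL/m^6\le C/L^5$.

The coefficient bounds give
$$|w_1|+|v_1|\le e^{Cm}(1+\log L)\,k\,(1+k/L)^{4m}.$$
For small $\kappa$ and large $N$, the square of the right side is at most $e^{L/64}k^2e^{k/32}$. Its expectation is at most $Cte^{L/64+t/16}$. For $t>L$, the Poisson lower-tail bound gives $\lambda_1\le e^{-t/8}$. Hence
$$\lambda_1\mathbb E(w_1^2+\rho_1^2)\le\begin{cases}CN^{1/8}\,t\,\{1+\log_+^2(1/t)\},&t\le L,\\Ct\,e^{-L/32},&t>L.\end{cases}\tag{11}$$
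The logarithmic factor is not needed for $w_1^2$. For $t>L$, (11) bounds the first term of (10) by $Ce^{-L/32}$.

*Second branch.* Use $\psi(j+1)=\psi(1)+\int_0^1\{1-(1-s)^j\}\,ds/s$ to obtain
$$\mathbb Ek\psi(k)=t\,\mathbb E\psi(k+1)=t\log t+t\int_t^\infty e^{-s}\frac{ds}s .$$
The last integral is at most $e^{-t}\log(1+1/t)$, so $(\mathbb E\rho_2)^2/t\le e^{-2t}$. Also $\lambda_2\le2^{-L/2}\,\mathbb E2^{k'}=2^{-L/2}e^t$. The second term of (10) is therefore at most $2^{-L/2}$, which proves the second claim.

Next, $\mathbb E\rho_2^2=t\,\mathbb E[(k+1)\{\psi(k+1)-\log t\}^2]$, and $|\psi(j)-\log j|\le1/j$. For $t\ge1$, the inequality $j\log^2(j/t)\le(j-t)^2/t$ gives $\mathbb E\rho_2^2\le Ct$. For $t<1$, the moments of $k$ are bounded, so $\mathbb E\rho_2^2\le Ct(1+\log^2t)$. These bounds, (11), and $t\log_+^2(1/t)\le4L^2(t+N^{-2})$ prove the fourth claim.

The third claim follows from (11) and $\operatorname{Var}w\le\mathbb E(w-t)^2\le t+4\lambda_1\mathbb Ew_1^2$. ∎

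*Proof of Theorem 4.3.* After an affine change of $T$, assume $\mathbb E_qT=0$ and $I=\mathrm{Id}$. Put $\xi_x=(1,T(x))$. Then
$$\|\xi_x\|^2\le2n/\sqrt N,\qquad\sum_xt_x\|\xi_x\|^2=(d+1)n/3 .$$
Define
$$\hat G=\sum_xw_x\xi_x\xi_x^\top,\qquad G=\mathbb E\hat G\succeq\frac n3\,\mathrm{Id},\qquad g=\sum_x\rho_x\xi_x .$$

By independence and Lemma A.1,
$$\mathbb E\|G^{-1/2}(\hat G-G)G^{-1/2}\|_F^2\le\frac9{n^2}\sum_x\|\xi_x\|^4\operatorname{Var}w_x\le CdN^{-3/8}.$$
Thus $\hat G\succeq G/2$ with probability at least $1-CN^{-1/8}$.

For every vector $a$, Cauchy–Schwarz gives
$$(a^\top\mathbb Eg)^2\le(a^\top Ga)\sum_x\frac{(\mathbb E\rho_x)^2}{\mathbb Ew_x}.$$
Consequently,
$$\mathbb E\|g\|_{G^{-1}}^2\le CN_*+\frac3n\sum_x\|\xi_x\|^2\,\mathbb E\rho_x^2\le CN_*+CdN^{1/4}\le CN_* .$$
With the stated probability, we therefore have both $\hat G\succeq(n/6)\,\mathrm{Id}$ and $\|g\|^2_{\hat G^{-1}}\le CN_*/\gamma$.

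By (5), $\hat\theta$ is the slope in the weighted regression of $v_x/w_x-B(x)$ on $\xi_x$. Since $\log t_x=a_0+\theta_0^\top T(x)+B(x)$ for some $a_0$, the error in the regression coefficients is $\hat G^{-1}g$.

Let $\Lambda\succeq(n/6)\,\mathrm{Id}$ be the Schur complement of the intercept in $\hat G$. Then
$$n\hat{\mathcal L}^{\rm RW}_n(p_\theta)=\|\theta-\hat\theta\|_\Lambda^2+\text{const},\qquad\|\hat\theta-\theta_0\|_\Lambda^2\le\|g\|_{\hat G^{-1}}^2 .$$
This proves the first bound.

The posterior mean $\mu_n$ minimizes $\beta\|\theta-\hat\theta\|_\Lambda^2+\frac12\|\theta-\mu\|^2_{\Sigma^{-1}}$. Comparing with the value at $\theta_0$ gives
$$\|\mu_n-\hat\theta\|_\Lambda^2\le\|\theta_0-\hat\theta\|_\Lambda^2+\frac{\|\theta_0-\mu\|_{\Sigma^{-1}}^2}{2\beta}.$$
The posterior covariance is at most $(2\beta\Lambda)^{-1}$. The second bound follows. ∎

### A.4 Theorem 4.1

We draw a random family in which, given the counts, $T(x)$ has mean zero but is positively correlated with $\log q(x)$. The linear term of (3) then contributes nothing to the expected slope of the loss at $\theta_0$. The quadratic term contributes a bias of fixed sign.

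Put
$$m=\lceil8\log N\rceil,\qquad R=3m,\qquad t(r)=\frac m8\Big(\frac rR\Big)^6\quad(0<r\le R).$$
Note that $t(r)\le r/24$. The first lemma adapts the classical contour construction of functions with vanishing moments, examples of which go back to Stieltjes (1894).

**Lemma A.2.** *There is a continuous function $\nu$ on $(0,R]$ with $|\nu(r)|\le C(1+r)^{-24}e^{-r/2-t(r)}$ such that, for all integers $0\le k<m/2$,*
$$\int_0^Rr^{6k+5}\nu(r)\,dr=0,\qquad\int_0^Rr^{6k+5}\nu(r)\log r\,dr\ge c\int_0^\infty\frac{r^{6k+5}e^{-r}}{(1+r)^{24}}\,dr .$$

*Proof.* On the closed upper half-plane, with arguments in $[0,\pi]$, define
$$g(\zeta)=\frac13\int_0^\zeta s^{-2/3}(1+s/R^3)^{-1/3}\,ds,\qquad F(\zeta)=\big(\sqrt\zeta+\sqrt{1+\zeta}\big)^{-16}e^{-g(\zeta)} .$$
Both square roots lie in the first quadrant. The first factor of $F$ therefore has modulus comparable to $(1+|\zeta|)^{-8}$. It is positive for $\zeta>0$ and for $\zeta<-1$.

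For $r>0$ we have $0<g(r^3)\le r$, so $F(r^3)\ge c(1+r)^{-24}e^{-r}$. For $r\le R$,
$$g(-r^3)=\frac{e^{i\pi/3}}3\int_0^{r^3}s^{-2/3}(1-s/R^3)^{-1/3}\,ds .$$
Using $(1-x)^{-1/3}\ge1+x/3$, we obtain
$$\operatorname{Re}g(-r^3)\ge\frac r2+\frac m8\Big(\frac rR\Big)^4\ge\frac r2+t(r).$$
At $r=R$, the imaginary part is $m\sin(\pi/3)\,\Gamma(\frac13)\Gamma(\frac23)=m\pi$. On $(-\infty,-R^3)$ the derivative $g'$ is real, so $F$ is real there.

Set $\nu(r)=-\operatorname{Im}F(-r^3)$. It satisfies the required pointwise bound.

At infinity, $g'(\zeta)=m/\zeta+O(|\zeta|^{-2})$. For $2k+1\le m$, this gives $\zeta^{2k+1}F(\zeta)=O(|\zeta|^{-8})$. By Cauchy's theorem, both $\zeta^{2k+1}F(\zeta)$ and $\zeta^{2k+1}(\log\zeta-i\pi)F(\zeta)$ integrate to zero over $\mathbb R$. Take imaginary parts and substitute $|\zeta|=r^3$. The first integral gives the first identity. The second gives
$$3\int_0^Rr^{6k+5}\nu(r)\log r\,dr=\pi\int_0^\infty r^{6k+5}F(r^3)\,dr .\qquad∎$$

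**The law of one state.** Draw $r$ with density proportional to $r^5(1+r)^{-20}$ on $(0,R]$. Draw a sign $\sigma$ with conditional mean
$$\varphi(r)=\eta\,\nu(r)(1+r)^{22}e^{r/2+t(r)},\qquad|\varphi(r)|\le C\eta(1+r)^{-2}.$$
Here $\eta>0$ is a small absolute constant. Put
$$a(r)=(1+r)^{-2}e^{-r/2},\qquad T=\sigma a(r),\qquad y=\log r .$$
Given $(r,\sigma)$, the count of the state is $\operatorname{Poisson}(t(r))$.

Lemma A.2 gives the desired conditional moments, but these could be driven by rare values of $r$. The next lemma lets us pass to a statement in probability.

**Lemma A.3.** *Let $\eta$ be a sufficiently small absolute constant and let $0\le k<m/2$. The law of $(y,T)$ given count $k$ is a finite mixture of laws, each of which satisfies*
$$\mathbb ET=0,\qquad\mathbb E[Ty]\ge c\,\mathbb ET^2,\qquad\|Z\|_4\le C\|Z\|_2\ \text{ for all }Z\in\operatorname{span}\{1,y,T,Ty\}.$$

*Proof.* Regard all functions as functions of $y\in(-\infty,\log R]$, and let primes denote derivatives in $y$. Within this proof, $c$ and $C$ do not depend on $\eta$.

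The conditional density of $y$ is
$$\varrho\propto r^{6k+6}(1+r)^{-20}e^{-t(r)}.$$
Put $s=a\varphi\varrho$. By Lemma A.2, there is an absolute constant $c_0>0$ such that $\tau=c_0\eta a^2\varrho$ satisfies
$$\int s=0,\qquad\int(ys-\tau)\ge0 .\tag{12}$$

**1. An envelope.** We have $|s|+\tau\le C\eta h$, where $h=(1+r)^{-2}a\varrho$. Its logarithmic derivative is
$$(\log h)'=6k+6-\frac{24r}{1+r}-\frac r2-6t(r).$$
This is at least $1$ for $r\le1/5$. For $r\ge1/5$ we have $(\log h)''\le-1/10$.

Let $y_*$ be the maximizer of $h$. Suppose we start from any point $y_0$ and move away from $y_*$. After a distance $x$, $\log h$ is decreasing at rate at least $\min\{1,x/10\}$. Hence
$$h(y)\le e^{5-|y-y_0|}\,h(y_0)\quad\text{whenever $y_0$ lies between $y$ and $y_*$.}\tag{13}$$

**2. Cells.** Let $y_k=-\infty$ and $y_j=\log(j/10)$ for $k<j\le10R$. Put $E_j=(y_j,y_{j+1}]$ for $k\le j<10R$, and $E_{10R}=\emptyset$.

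For a given $j$, use the coordinate $u=(j+1)(y-y_{j+1})$. Write $\tilde a$ and $\tilde\varrho$ for $a$ and $\varrho$ divided by their values at $u=0$. In this coordinate, $E_j\supseteq(-1,0]$ and $E_{j+1}\subseteq(0,1]$. If $j>k$, then also $E_j\subseteq[-2,0]$.

For $r\le j+1$ we have $|(\log a)'|+|(\log\varrho)'|\le C(j+1)$. Therefore
$$c\le\tilde a,\ \tilde\varrho\le C\qquad(-2\le u\le1).\tag{14}$$
On the unbounded cell $E_k$, we have $(\log(a^4\varrho))'\ge6(k+1)-31r\ge k+1$. Since $a$ is decreasing, for $j=k$ this gives
$$\tilde\varrho\le\tilde a^4\tilde\varrho\le e^u\qquad(u\le0).\tag{15}$$

**3. Transfers between neighboring cells.** Define
$$\Phi_j=\int_{y\le y_j}s=-\int_{y>y_j}s,\qquad\Psi_j=\begin{cases}\int_{y\le y_j}(ys-\tau),&y_j<y_*,\\-\int_{y>y_j}(ys-\tau),&y_j\ge y_*.\end{cases}$$
Both vanish at $j=k$ and at $j=10R$. By (12),
$$\Phi_{j+1}-\Phi_j=\int_{E_j}s,\qquad\Psi_{j+1}-\Psi_j\le\int_{E_j}(ys-\tau).\tag{16}$$
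For $k<j<10R$, apply (13) on the side of $y_j$ away from $y_*$. This gives
$$|\Phi_j|+|\Psi_j-y_j\Phi_j|\le C\eta\,h(y_j)\le C\eta j^{-2}(a\varrho)(y_j).$$

Let $e_j$ be the function that is affine on $E_j$, zero elsewhere, and has $\int e_j=\Phi_j$ and $\int ye_j=\Psi_j$. The cell $E_j$ has length at least $1/(2j)$, so (14) gives
$$|e_j|\le C\big(j|\Phi_j|+j^2|\Psi_j-y_j\Phi_j|\big)\le C\eta\,a\varrho\quad\text{on }E_j .$$
Set $e_k=e_{10R}=0$.

**4. The components.** For $k\le j<10R$, put
$$\varrho_j=\tfrac12\varrho\,\mathbf 1_{E_j\cup E_{j+1}}+\tfrac12\varrho\,\mathbf 1_{E_k}\mathbf 1\{j=k\},\qquad s_j=s\,\mathbf 1_{E_j}+e_j-e_{j+1}.$$
Then $\sum_j\varrho_j=\varrho$ and $\sum_js_j=s$. Also $|s_j|\le C\eta a\varrho_j$, and we fix $\eta$ so that this is at most $a\varrho_j/2$.

The measures $\Pi_j$ on $(y,\sigma)$ with densities $\frac12(\varrho_j+\sigma s_j/a)$ are therefore nonnegative, and they sum to the conditional law. By (16) and (14),
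$$\int T\,d\Pi_j=\int s_j=0,$$
$$\int Ty\,d\Pi_j=\int ys_j\ge\int_{E_j}\tau\ge c\eta\int a^2\varrho_j=c\eta\int T^2\,d\Pi_j .$$

Normalize $\Pi_j$ to a probability measure. By (14) and (15), the density of $(u,\sigma)$ is at least $c$ on $(-1,0)\times\{\pm1\}$, and $\mathbb E[(1+|u|)^4(1+\tilde a)^4]\le C$. Every $Z$ in the stated span has the form
$$Z=\alpha_0+\alpha_1u+\sigma\tilde a\,(\alpha_2+\alpha_3u).$$
The moment bound gives $\|Z\|_4\le C\|\alpha\|$. Summing over the two signs gives
$$\|Z\|_2^2\ge c\int_{-1}^0\{(\alpha_0+\alpha_1u)^2+(\alpha_2+\alpha_3u)^2\}\,du\ge c\|\alpha\|^2 .\qquad∎$$

*Proof of Theorem 4.1.*

**1. The random family.** Reserve one state $x_\circ$ and set $T(x_\circ)=0$. For the other states, draw $(r_x,\sigma_x)$ independently as above. Set $T(x)=\sigma_xa(r_x)$ and $t_x=t(r_x)$.

The mean and second moment of $r^6$ lie between positive absolute constants. By Chebyshev's inequality, there is an absolute $c_1>0$ such that
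$$2c_1N_*\le\sum_{x\ne x_\circ}t_x\le CN_*\tag{17}$$
with probability $1-O(1/N)$. Set $t_{x_\circ}=N_*/N$ if $n\le c_1N_*$, and $t_{x_\circ}=2n$ otherwise. Define
$$q(x)\propto t_x,\qquad p_\theta(x)\propto q(x)\,e^{(\theta-\theta_0)T(x)} .$$

With probability $1-O(1/N)$, for each sign there are at least $cN$ states with that sign and with $r_x\in[1,2]$. Together with (17), this gives
$$I=\min_z\sum_xq(x)\{T(x)-z\}^2\ge c\min\{1,N_*/n\}.$$
If $n\le c_1N_*$, apply Markov's inequality to $\sum_xr_x^{12}$. With (17), it gives $N\sum_xq(x)^2\le C$ outside an event whose probability is as small as we wish, provided $C$ and $N$ are large.

**2. Conditioning on the data.** Given the family, extend the sample to an infinite sequence and independently draw $n'\sim\operatorname{Poisson}(\sum_xt_x)$. Let $k_x$ be the counts among the first $n'$ observations. Let $\mathcal F$ be generated by $n'$, these observations, and the randomization of the loss.

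The likelihood of $(n',x_1,\dots,x_{n'})$ is $\prod_xe^{-t_x}t_x^{k_x}/n'!$. Given $\mathcal F$, the pairs $(r_x,\sigma_x)$ are therefore independent, each with its conditional law given $k_x$.

Consider the $\mathcal F$-measurable event
$$\mathcal E=\{n'\ge n\}\cap\{k_x<m/2\text{ for all }x\ne x_\circ\}.$$
For $x\ne x_\circ$ we have $t_x\le m/8$, so
$$\mathbb P(k_x\ge m/2)\le4^{-m/2}e^{3m/8}\le N^{-2}.$$
Under (17), the mean of $n'$ is at least $2\max\{n,c_1N_*\}$. Hence $\mathbb P(\mathcal E)\to1$ as $N\to\infty$, uniformly in $n$.

On $\mathcal E$, the pair $(A,b)$ in (3) is determined by $\mathcal F$. Condition on $\mathcal F$ and, for each $x\ne x_\circ$, on the mixture component from Lemma A.3. The states remain independent. In Steps 3 and 4, all expectations and probabilities are conditional in this sense.

**3. The expected slope.** Let $f_x=\log t_x$, which equals $6y_x$ plus a constant for $x\ne x_\circ$. Regard $T$ as a vector and put
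$$Y=T^\top(Af-b),\qquad V=T^\top AT\ge0 .$$
Since (3) is unchanged by adding a constant to $f$,
$$\hat{\mathcal L}_n(p_\theta)=\hat{\mathcal L}_n(q)+2(\theta-\theta_0)Y+(\theta-\theta_0)^2V .$$
Thus (6) holds whenever $Y\ge\delta V$.

Each $T(x)$ is centered, the states are independent, and $A_{xx}\ge0$. Lemma A.3 therefore gives
$$\mathbb EY=6\sum_{x\ne x_\circ}A_{xx}\,\mathbb E[T(x)y_x]\ge c_2\sum_xA_{xx}\,\mathbb ET(x)^2=c_2\,\mathbb EV\tag{18}$$
for an absolute $c_2>0$.

**4. From expectation to probability.** We use the standard fourth-moment argument for polynomials of degree two. For each $x\ne x_\circ$, choose an orthonormal basis $(Z_{x,i})_{i\le3}$ of the centered functions in $\operatorname{span}\{1,y_x,T(x),T(x)y_x\}$. Then $Y$ is a linear combination of $1$, the $Z_{x,i}$, and the products $Z_{x,i}Z_{x',i'}$ with $x\ne x'$.

For martingale differences $D_x$, the inequality of Burkholder (1973) and the triangle inequality give
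$$\Big\|\sum_xD_x\Big\|_4^2\le C\Big\|\sum_xD_x^2\Big\|_2\le C\sum_x\|D_x\|_4^2 .\tag{19}$$
By (19) and Lemma A.3, every affine combination $W$ of the $Z_{x,i}$ satisfies $\|W\|_4\le C\|W\|_2$.

Order the states. The martingale differences of $\bar Y=Y-\mathbb EY$ are $D_x=\sum_iZ_{x,i}W_{x,i}$, where each $W_{x,i}$ is an affine combination over earlier states. By independence and orthonormality,
$$\|D_x\|_4\le C\sum_i\|W_{x,i}\|_2\le C\|D_x\|_2 .$$
A second use of (19) gives $\|\bar Y\|_4\le C\|\bar Y\|_2$.

If $\bar Y$ is not almost surely zero, Hölder's inequality yields
$$\frac{\|\bar Y\|_2^3}{\|\bar Y\|_4^2}\le\mathbb E|\bar Y|=2\,\mathbb E\bar Y_+\le2\|\bar Y\|_2\,\mathbb P(\bar Y>0)^{1/2}.$$
In all cases, $\mathbb P(Y\ge\mathbb EY)\ge c_3$ for an absolute $c_3>0$. By Markov's inequality, $V\le2\,\mathbb EV/c_3$ with probability at least $1-c_3/2$. Combining these with (18),
$$\mathbb P(Y\ge\delta V)\ge c_3/2,\qquad\delta=\tfrac12\min\{1,c_2c_3\}.$$

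**5. Fixing the family.** Remove the conditioning. Subtract $\mathbb P(\mathcal E^c)$ and the probabilities of the exceptional events in Step 1. For large $N$, with probability at least $c_3/4$, the random family has all the stated properties and (6) holds. Hence some fixed family with these properties satisfies (6) with probability at least $c_3/4$. ∎

### A.5 Corollary 4.4

(i) Suppose $n/N_*\to\infty$. For $|T|\le1$ and $I\ge v$, Assumption 4.2 holds as soon as $4/v\le n/\sqrt N$. Theorem 4.3 bounds the posterior second moment about $\theta_0$ by $CN_*/(\gamma nv)$, outside an event of probability $\gamma+o(1)$. Since $\gamma$ is arbitrary, uniform consistency follows.

Otherwise, $n/N_*$ is bounded along a subsequence. Apply Theorem 4.1 with $\theta_0=1$. The resulting families have $I$ bounded below along the subsequence. On the event (6), the Gaussian posterior has mean at most $1-\delta$. Hence $\mathbb E\,\pi_n(|\theta-1|>\delta)\ge c/2$.

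(ii) The upper bound follows from Theorem 4.3, applied with $\gamma/2$, and Jensen's inequality.

For the lower bound, take the family of Theorem 4.1 with $\theta_0=1$. Since $n\ge N_*$, it has $nI\ge cN_*$. For large $N$ this gives $4/I\le n/\sqrt N$, so Assumption 4.2 holds. With probability at least $c>\gamma$, we have $nI(\mu_n-\theta_0)^2\ge c\delta^2N_*$. ∎
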